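# Classical Feedback in an Optical Network: The Capacity Region of the Pure-Loss Bosonic Multiple Access Channel at Low Photon Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback capacity region of the pure-loss bosonic multiple access channel (MAC) is determined to first order in the limit of low photon number. The number $K\ge2$ of transmitters, the transmissivities and the power ratios are arbitrary but fixed. The feedback is classical, noiseless and unlimited in rate, and the terminals have quantum memories but no prior entanglement. In this limit, feedback multiplies the sum capacity by a factor strictly between 1 and 2. The factor is $\sqrt5-1$ for two equal-power transmitters on a balanced beam splitter, whereas coherent-state codes gain nothing at this order. In the optimal scheme, the receiver teleports each photon to the other transmitters, who send it again in phase with the original. The converse follows from an entanglement-balance bound that holds at every photon number. For a symmetric channel without additional loss, quantum feedback exceeds classical feedback by a factor of at least $\sqrt K$ in the same limit.

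## I. Introduction

When several optical transmitters address one receiver, their fields are superposed and the receiver collects one combination of them. The basic quantum model for this setting is the pure-loss bosonic MAC. Yen and Shapiro [2] found its sum capacity, building on Winter's coding theorem [3], and showed that coherent states achieve it. Later work added entanglement assistance [4], thermal noise [5], and cribbing between the transmitters [6].

Feedback is a natural resource for cooperation in such a network. Gaarder and Wolf [7] showed that it can enlarge the capacity region of a classical MAC, and Cover and Leung [8] gave a general inner bound. Ozarow [9] determined the feedback capacity region of the two-user Gaussian MAC. For any number of Gaussian users, feedback multiplies the sum capacity by at most 2 [10], and in fact by at most about 1.54 [11]. For a fixed number of users, the relative gain vanishes at low power.

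Much less is known for quantum channels. Classical feedback can increase the capacity of a single-user quantum channel [12], but Ding, Quek, Shor and Wilde [13] proved that it does not do so for the pure-loss channel. The recent results on energy-constrained two-way capacities [14], [15] also concern a single sender. Levi and Pereg [1] introduced the quantum MAC with classical feedback and derived inner bounds of the Cover–Leung type. They demonstrated a gain for the qubit SWAP channel, using inputs and a measurement that reduce it to the classical binary adder. They asked how classical feedback compares with entanglement assistance, and whether quantum feedback gives more. Answering such questions requires a converse.

In this work, we determine the feedback capacity region of the pure-loss bosonic MAC to first order as the photon number $N$ tends to zero (Theorem 1). This is a low-power quantum counterpart of Ozarow's theorem, for any number of transmitters. Unlike in the classical case, the gain appears in the leading term, which is of order $N\ln(1/N)$. It requires nonclassical light, and no transmitter decodes any part of another's message. The theorem also answers both questions of [1] for the sum capacity of this channel at low photon number. Entanglement assistance is strictly better than classical feedback, and quantum feedback can be better than either by an arbitrarily large factor.

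For achievability, each photon passes through the channel many times, so that its amplitude at the receiver builds up coherently. This idea is familiar from cavity-based state transfer [16] and multi-pass transduction [17], and a helper at the second input of a channel was studied in [18]. Here the return path is teleportation, and the entanglement it consumes is generated through the same channel.

For the converse, we follow a quantity that feedback cannot increase, as in dependence balance [19] and in the information-plus-entanglement measure of [13]. We run the code on a superposition of messages, a device used for unitary gates in [20], and we heterodyne the light that misses the receiver. The global state then stays pure, while little information about the messages is released. The main technical step bounds the entanglement that one channel use creates for all transmitters simultaneously. It uses a variational formula in the style of Kosaki [21] and a quadratic estimate of relative entropy as in [22].

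Section II describes the channel and Section III defines the codes. Section IV states the results, and Section V concludes. Appendix A proves a lemma on weak measurements, Appendix B the converse, Appendix C achievability, and Appendix D the corollaries.

## II. Definitions and Channel Model

### A. Notation

Logarithms are natural, and $[1:K]=\{1,\dots,K\}$. We write $H$, $I$ and $D$ for the quantum entropy, mutual information and relative entropy, and $h$ for differential entropy. Conditioning on a classical variable means averaging over it. The largest entropy of a mode with mean photon number $x$ is
$$g(x)=(1+x)\ln(1+x)-x\ln x ,$$
and $g(x)\sim x\ln(1/x)$ as $x\to0$. We use teleportation, superdense coding, gentle measurement and the standard entropy inequalities as in [24].

### B. Heterodyne Measurement

Heterodyne detection is the measurement $|z\rangle\langle z|\,d^2z/\pi$, where $|z\rangle$ is a coherent state. We need three of its properties.

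- **(H1)** It has rank one. Hence, measuring part of a pure state leaves the remainder in a pure state.
- **(H2)** Mixing modes by an orthogonal matrix and then heterodyning all of them is equivalent to heterodyning first and applying the matrix to the outcomes.
- **(H3)** For any state of one mode with mean photon number $x$, the outcome satisfies $\ln(\pi e)\le h(Z)\le\ln(\pi e(1+x))$.

The lower bound in (H3) is Lieb's theorem [23]. The upper bound follows from $\mathbb E|Z|^2=1+x$.

### C. Bosonic Multiple Access Channel

There are $K\ge2$ transmitters, Alice $1,\dots,$ Alice $K$, and one receiver, Bob. Alice $k$ controls a mode $A_k$ with annihilation operator $\hat a_k$ and transmissivity $\eta_k>0$. Let $\tau=\sum_{k=1}^K\eta_k\le1$. Additional loss is modeled by a vacuum mode $\hat a_0$ with $\eta_0=1-\tau$. Bob receives the mode $B$ given by
$$\hat b=\sum_{j=0}^K\sqrt{\eta_j}\,\hat a_j .\tag{1}$$

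For $\mathbf v\in\mathbb R^{K+1}$, write $\hat a(\mathbf v)=\sum_jv_j\hat a_j$, and similarly for other families of modes. Let $\mathbf e_0,\dots,\mathbf e_K$ be the standard basis. Complete $\mathbf t=(\sqrt{\eta_0},\dots,\sqrt{\eta_K})$ to an orthonormal basis $\mathbf t,\mathbf u_1,\dots,\mathbf u_K$. Then $\hat b=\hat a(\mathbf t)$, and the environment receives $\hat a(\mathbf u_1),\dots,\hat a(\mathbf u_K)$. Unless indicated otherwise, sums over $j$ and $k$ run over $[1:K]$.

## III. Coding With Classical Feedback

Fix $\nu_1,\dots,\nu_K>0$. Alice $k$ has a budget of $N_k=\nu_kN$ photons per channel use.

**Definition 1 (Code with classical feedback).** A code of length $n$ and rates $(R_1,\dots,R_K)$ consists of the following.

- Independent uniform messages $M_k$, taking values in finite sets of size at least $e^{nR_k}$.
- Quantum memories $L_k$ at Alice $k$ and $\bar B$ at Bob, initially in a product state.
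- For each time $i$, an encoding channel $L_k\to L_kA_k$ that depends on $M_k$ and on the feedback Alice $k$ has received so far.
- For each time $i$, an instrument $\bar BB\to\bar BZ_1\cdots Z_K$ with finitely many outcomes. Alice $k$ receives $Z_k$ before time $i+1$.
- A final measurement on $\bar B$ that estimates the messages.

The photon number of $A_k$, averaged over time, messages and feedback, must not exceed $N_k$.

This is the model of [1], with $K$ transmitters, an energy constraint, and the encoders' memories made explicit.

**Definition 2 (Capacity region).** A rate tuple is achievable if there are codes of every large length whose average error probability tends to zero. The capacity region $\mathcal C_{\rm fb}(N)$ is the closure of the set of achievable tuples.

**Remark 1 (Communication without feedback).** Without feedback, the sum capacity is $g(\sum_k\eta_kN_k)$ [2], [4]. As $N\to0$, it is asymptotic to $s_0N\ln(1/N)$, where
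$$s_0=\sum_k\eta_k\nu_k .$$

**Remark 2 (Coherent-state codes).** Suppose that every input is a coherent state whose amplitude is a function of the sender's message and feedback. Give Bob all messages except $M_k$. He then knows the other amplitudes and can reproduce their effect by a displacement. What remains is a single-user pure-loss channel with classical feedback, whose capacity is $g(\eta_kN_k)$ [13, Sec. VI]. Thus $R_k\le g(\eta_kN_k)$, and such codes gain nothing from feedback at first order. This includes the schemes of [1] with coherent-state ensembles.

## IV. Main Results

### A. Capacity Region at Low Photon Number

For a $K\times K$ matrix $p$ with nonnegative entries, define
$$F_k(p)=\Big(\sum_j\sqrt{\eta_j\,p_{kj}}\Big)^2-\sum_{j\ne k}\big(p_{kj}+p_{jk}\big).\tag{2}$$
Let $\mathcal P$ be the set of such matrices with $\sum_kp_{kj}\le\nu_j$ for every $j$, and define
$$\mathcal R^*=\bigcup_{p\in\mathcal P}\big\{(r_1,\dots,r_K):\ 0\le r_k\le F_k(p)\ \text{ for all }k\big\}.\tag{3}$$
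Each $F_k$ is continuous and concave, so $\mathcal R^*$ is compact and convex.

**Theorem 1.** For fixed $K$, $(\eta_k)$ and $(\nu_k)$, the capacity region of the pure-loss bosonic MAC with classical feedback satisfies
$$\lim_{N\to0}\ \frac{\mathcal C_{\rm fb}(N)}{N\ln(1/N)}=\mathcal R^*$$
in the Hausdorff distance.

The converse is proved in Appendix B and achievability in Appendix C.

**Remark 3 (Interpretation).** The entry $p_{kj}$ is the energy that Alice $j$ spends on Alice $k$'s photons. The square in (2) is the energy of those photons at Bob, where their amplitudes add. He returns $\sum_{j\ne k}p_{kj}$ of it to the other transmitters. A further $\sum_{j\ne k}p_{jk}$ carries entanglement instead of data, so that Bob can teleport the other users' photons to Alice $k$. The choice $p=\operatorname{diag}(\nu)$ gives the coherent-state rates $\eta_k\nu_k$.

### B. Outer Bound at Every Photon Number

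Let $\kappa=K\ln K$. For $\varepsilon\in(0,1)$, define
$$f_\varepsilon(x)=x\ln\Big(2+\frac1{\varepsilon x}\Big)+x,\qquad f_\varepsilon(0)=0 .$$
This function is concave and increasing.

**Theorem 2 (Entanglement-balance bound).** Let $N>0$ and $\varepsilon\in(0,1)$. For every $(R_k)\in\mathcal C_{\rm fb}(N)$ there is a nonnegative matrix $p$ such that, for all $j$ and $k$,
$$\sum_{k'}p_{k'j}\le f_\varepsilon(N_j)+\kappa N_j ,\tag{4}$$
$$R_k\le F_k(p)+g(\varepsilon N_k)+\kappa N_k+\sum_{j'}N_{j'} .\tag{5}$$

The bound allows arbitrary input states, including non-Gaussian states that are entangled across channel uses.

### C. Sum Capacity

Let $s_{\rm fb}=\max_{r\in\mathcal R^*}\sum_kr_k$. By Theorem 1, the ratio of the sum capacities with and without feedback tends to $s_{\rm fb}/s_0$ as $N\to0$.

**Corollary 3.** For every channel of the form (1),
$$1<\frac{s_{\rm fb}}{s_0}<\frac2{2-\tau}\le2 .$$
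In the symmetric case $\eta_k=\tau/K$, $\nu_k=1$,
$$\frac{s_{\rm fb}}{s_0}=\frac4{2-\tau+\sqrt{(2-\tau)^2+8\tau/K}} .\tag{6}$$

The expression in (6) approaches the upper bound as $K\to\infty$.

**Example 1 (Balanced beam splitter).** Let $K=2$, $\eta_1=\eta_2=\frac12$ and $\nu_1=\nu_2=1$. Feedback raises the sum capacity from $g(N)$ to $(\sqrt5-1+o(1))\,g(N)$ as $N\to0$.

**Example 2 (A weakly coupled transmitter).** Let $K=2$, $\eta_1=\eta$, $\eta_2=1-\eta$ and $\nu_1=\nu_2=1$. As $\eta\to0$,
$$\max_{r\in\mathcal R^*}r_1=\sqrt{2\eta}+O(\eta),$$
whereas coherent-state codes are limited to $r_1\le\eta$.

For the lower bound, take $p_{11}=1$, $p_{21}=0$ and $p_{12}=1-p_{22}=\frac{1-\eta}{2-\eta}$, so that $F_2(p)=0$. For the upper bound, Cauchy–Schwarz gives $0\le F_2(p)\le p_{22}-p_{12}$. Hence $p_{12}\le\frac12$, and $F_1(p)\le\eta+\sqrt{2\eta}$.

### D. Entanglement Assistance and Quantum Feedback

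In the entanglement-assisted model [4], each transmitter shares a separate, arbitrary entangled state with Bob, and there is no feedback. With quantum feedback, the back links in Definition 1 carry quantum systems noiselessly.

**Corollary 4.** Normalize sum capacities by $N\ln(1/N)$ and let $N\to0$.

1. The entanglement-assisted sum capacity tends to $2s_0$, which is strictly larger than $s_{\rm fb}$.
2. If $\eta_k=1/K$ and $\nu_k=1$, the limit inferior of the sum capacity with quantum feedback is at least $2\sqrt K$.

The upper bound in part 1 is known [4]. For the channel in part 2, the normalized sum capacities compare as follows.

| Resource | $K=2$ | General $K$ |
|---|---|---|
| None | $1$ | $1$ |
| Classical feedback, coherent states | $1$ | $1$ |
| Classical feedback | $\sqrt5-1$ | $4/(1+\sqrt{1+8/K})$ |
| Entanglement assistance | $2$ | $2$ |
| Quantum feedback | $\ge2\sqrt2$ | $\ge2\sqrt K$ |

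## V. Summary and Discussion

We have determined the leading term of the classical-feedback capacity region of the pure-loss bosonic MAC at low photon number. The gain comes from teleportation, which lets a transmitter reinforce a signal without learning it. The converse shows that the entanglement cost in (2) cannot be avoided.

The result has clear limits. It assumes ideal memories, a stable phase and no thermal noise. The corrections in Theorem 2 decay slowly: with the choice of $\varepsilon$ in Appendix B, their relative size is of order $\ln\ln(1/N)/\ln(1/N)$. The exact region at a fixed photon number remains open. So does the first-order region with quantum feedback, for which we have proved only a lower bound.

## Appendix A: A Weak Heterodyne Lemma

The lemma says that the information revealed by heterodyning a small fraction of the light is a quadratic form in the measured mode. It also says that disjoint systems share a common budget for this information.

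Let $\varepsilon,\delta\in(0,1)$. Consider a pure state $\psi$ of finite-dimensional systems $Y_1,\dots,Y_K$, modes $\hat r_0,\dots,\hat r_K$ and $\hat s_0,\dots,\hat s_K$, and possibly other systems. Assume that these modes contain at most $D_0$ photons in total, and that
$$\hat s_j\psi=\sqrt{\delta/\varepsilon}\;\hat r_j\psi\qquad(0\le j\le K).\tag{7}$$
Set $\bar n_j=\langle\hat r_j^\dagger\hat r_j\rangle/\varepsilon$. For nonempty $\mathcal S\subseteq[1:K]$, let $Y_{\mathcal S}=(Y_k)_{k\in\mathcal S}$.

**Lemma 5.** There are positive semidefinite quadratic forms $Q_{\mathcal S}$ on $\mathbb R^{K+1}$, with $Q_k:=Q_{\{k\}}$, such that the following hold.

**(a)** If $Z$ is the outcome of heterodyning the modes $\hat s(\mathbf v_i)$ for an orthonormal set $\{\mathbf v_i\}$, then
$$I(Y_{\mathcal S};Z)=\delta\sum_iQ_{\mathcal S}(\mathbf v_i)+o(\delta).$$
For fixed $K,D_0,\varepsilon$, the error term is uniform in $\psi$ and in the dimensions.

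**(b)** $Q_{\mathcal S}(\mathbf e_j)\le f_\varepsilon(\bar n_j)$ for $0\le j\le K$.

**(c)** $\sum_{k\in\mathcal S}Q_k(\mathbf e_j)\le Q_{\mathcal S}(\mathbf e_j)+\kappa\bar n_j$ for $0\le j\le K$.

### A. Definition of the Forms

Let $Y=Y_{\mathcal S}$ have state $\rho$, with positive eigenvalues $\lambda_a$. For an operator $G$ on the support of $\rho$, the Bogoliubov–Kubo–Mori norm is given by
$$\|G\|_\rho^2=\int_0^\infty\operatorname{Tr}\big[G^\dagger(\rho+x)^{-1}G(\rho+x)^{-1}\big]dx=\sum_{a,b}|G_{ab}|^2\,\frac{\ln\lambda_a-\ln\lambda_b}{\lambda_a-\lambda_b},\tag{8}$$
where the fraction is $1/\lambda_a$ if $\lambda_a=\lambda_b$.

For an operator $P$ on the modes $\hat r_j$, let
$$\Gamma(P)=\operatorname{Tr}_{\text{not }Y}\big[P|\psi\rangle\langle\psi|\big].$$
Compressing $P$ to the subspace with at most $D_0$ photons does not change $\Gamma(P)$. Operator norms below refer to this compression.

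The map $\Gamma$ is positive and $\Gamma(\mathbb 1)=\rho$. Hence, for Hermitian $P$,
$$-\|P\|\rho\le\Gamma(P)\le\|P\|\rho,\qquad\|\Gamma(P)\|_\rho\le\|P\| .\tag{9}$$
The second bound follows from the first. Indeed, the logarithmic mean is at least the harmonic mean, so $\|G\|_\rho^2\le\operatorname{Tr}[\rho(\rho^{-1/2}G\rho^{-1/2})^2]$ for Hermitian $G$.

Put $\hat c(\mathbf v)=\hat r(\mathbf v)/\sqrt\varepsilon$ and $\tilde c(\mathbf v)=\hat c(\mathbf v)-\langle\hat c(\mathbf v)\rangle$. Define
$$G(\mathbf v)=\Gamma(\tilde c(\mathbf v)),\qquad Q_{\mathcal S}(\mathbf v)=\|G(\mathbf v)\|_\rho^2 .$$
Since $G$ is linear in $\mathbf v$, this is a positive semidefinite quadratic form.

### B. Proof of Part (a)

Let $\Delta$ be traceless with $-\theta\rho\le\Delta\le\theta\rho$ and $\theta<1$. Taylor's formula gives
$$D(\rho+\Delta\|\rho)=\int_0^1(1-x)\|\Delta\|^2_{\rho+x\Delta}\,dx .$$
By the integral in (8), $\|\Delta\|_\sigma^2$ is decreasing in $\sigma$ and homogeneous of degree $-1$. Therefore,
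$$\frac{\|\Delta\|_\rho^2}{2(1+\theta)}\le D(\rho+\Delta\|\rho)\le\frac{\|\Delta\|_\rho^2}{2(1-\theta)} .\tag{10}$$

Relative to the standard complex Gaussian measure $\mu$, the heterodyne measurement has the normally ordered density
$$:\!\exp\sum_i\big[z_i\hat s(\mathbf v_i)^\dagger+\bar z_i\hat s(\mathbf v_i)-\hat s(\mathbf v_i)^\dagger\hat s(\mathbf v_i)\big]\!:\,.$$
By (7), we may replace $\hat s$ by $\sqrt\delta\,\hat c$ in each normally ordered term when computing the state of $Y$. Terms with more than $D_0$ annihilation operators, or more than $D_0$ creation operators, contribute nothing. Thus the unnormalized state of $Y$ given $z$ is $\Gamma(\Pi_z)$, where
$$\Pi_z=\mathbb 1+\sqrt\delta\sum_i\big[z_i\hat c(\mathbf v_i)^\dagger+\bar z_i\hat c(\mathbf v_i)\big]+\delta\,\Theta_z .$$
Here $\Theta_z$ is Hermitian and $\|\Theta_z\|\le C(1+|z|)^{2D_0}$, with $C$ depending only on $K,D_0,\varepsilon$. Setting $\pi_z=\operatorname{Tr}\Gamma(\Pi_z)$ and $\rho_z=\Gamma(\Pi_z)/\pi_z$, we have
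$$I(Y;Z)=\int\pi_z\,D(\rho_z\|\rho)\,d\mu(z).$$

First consider $|z|\le\ln(1/\delta)$, and let $\tilde O$ hide powers of $\ln(1/\delta)$. Then $\pi_z=1+\tilde O(\sqrt\delta)$ and
$$\rho_z-\rho=\sqrt\delta\,\Delta_z+\Gamma(P_z),\qquad\Delta_z=\sum_i\big[\bar z_iG(\mathbf v_i)+z_iG(\mathbf v_i)^\dagger\big],$$
with $P_z$ Hermitian and $\|P_z\|=\tilde O(\delta)$. By (9) and (10),
$$\pi_zD(\rho_z\|\rho)=\tfrac\delta2\|\Delta_z\|_\rho^2+\tilde O(\delta^{3/2}).$$

For the remaining $z$, (9) gives
$$\pi_zD(\rho_z\|\rho)\le\pi_z\ln(\|\Pi_z\|/\pi_z)\le\|\Pi_z\| .$$
Both $\|\Pi_z\|$ and $\|\Delta_z\|_\rho^2$ are bounded by a fixed polynomial in $|z|$. Their Gaussian integrals over $|z|>\ln(1/\delta)$ are therefore $o(\delta)$.

Finally, $\int\|\Delta_z\|^2_\rho\,d\mu=2\sum_i\|G(\mathbf v_i)\|_\rho^2$. This proves (a).

### C. Proof of Parts (b) and (c)

Fix $j$, and write $\tilde c=\tilde c(\mathbf e_j)$, $G=G(\mathbf e_j)$ and $\bar n=\bar n_j$. For $x>0$, let
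$$q_{\mathcal S}(x)=\max_O\big\{2\operatorname{Re}\langle O\psi|\tilde c\psi\rangle-\|O\psi\|^2-x\|O^\dagger\psi\|^2\big\},\tag{11}$$
where $O$ ranges over the operators on $Y_{\mathcal S}$. We have $\langle O\psi|\tilde c\psi\rangle=\operatorname{Tr}[O^\dagger G]$. Maximizing entry by entry in an eigenbasis of $\rho$ gives
$$q_{\mathcal S}(x)=\sum_{a,b}\frac{|G_{ab}|^2}{\lambda_b+x\lambda_a}.$$
Integrating each term and comparing with (8), we obtain
$$Q_{\mathcal S}(\mathbf e_j)=\int_0^\infty\frac{q_{\mathcal S}(x)}{1+x}\,dx .\tag{12}$$

Dropping the last term in (11) gives $q_{\mathcal S}(x)\le\|\tilde c\psi\|^2\le\bar n$. This settles (b) when $\bar n=0$.

Since $O^\dagger$ commutes with $\tilde c$, we also have $\langle O\psi|\tilde c\psi\rangle=\langle\tilde c^\dagger\psi|O^\dagger\psi\rangle$. Dropping the middle term in (11) then gives
$$q_{\mathcal S}(x)\le\frac{\|\tilde c^\dagger\psi\|^2}x\le\frac{\bar n+1/\varepsilon}x .$$
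In (12), use the first bound for $x\le1+1/(\varepsilon\bar n)$ and the second for larger $x$. The two ranges contribute at most $\bar n\ln(2+1/(\varepsilon\bar n))$ and $\bar n$, respectively. This proves (b).

For (c), take $O=\sum_{k\in\mathcal S}O_k$ with $O_k$ acting on $Y_k$. For $k\ne l$, commutativity gives $\langle O_k\psi|O_l\psi\rangle=\langle O_l^\dagger\psi|O_k^\dagger\psi\rangle$. Hence, for $y>0$,
$$\begin{aligned}\|O\psi\|^2+y\|O^\dagger\psi\|^2&=\sum_{k\in\mathcal S}\big(\|O_k\psi\|^2-\|O_k^\dagger\psi\|^2\big)+(1+y)\|O^\dagger\psi\|^2\\&\le\sum_{k\in\mathcal S}\big(\|O_k\psi\|^2+x\|O_k^\dagger\psi\|^2\big),\end{aligned}$$
where $1+x=K(1+y)$ and the inequality is Cauchy–Schwarz. Thus $q_{\mathcal S}(y)\ge\sum_{k\in\mathcal S}q_{\{k\}}(x)$. By (12) and the bound $q_{\{k\}}\le\bar n$,
$$Q_{\mathcal S}(\mathbf e_j)\ge\sum_{k\in\mathcal S}\int_{K-1}^\infty\frac{q_{\{k\}}(x)}{1+x}\,dx\ge\sum_{k\in\mathcal S}\big(Q_k(\mathbf e_j)-\bar n\ln K\big).$$
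This proves (c). ∎

## Appendix B: Proof of Theorem 2 and the Converse of Theorem 1

Let $(R_k)$ be achievable and let $\gamma\in(0,\frac12)$. Take a code of length $n\ge1/\gamma$ with error probability at most $\gamma$.

### A. Reduction to Pure States

*1) Photon cutoff.* Consider the operation that tests whether a mode has more photons than a given threshold and, if so, replaces it by vacuum. It does not increase the mean photon number. Its effect on any fixed joint state vanishes in trace norm as the threshold grows.

Insert this operation on all inputs at times $n,n-1,\dots,1$, in that order. When the threshold for time $i$ is chosen, the photon numbers at later times are already bounded observables. We may therefore choose it so that their means, and the error probability, change by at most $\gamma/n$.

The resulting code has error probability at most $2\gamma$ and average photon numbers at most $N_k+\gamma$. Each channel use contains at most $D_0$ photons, for some finite $D_0$.

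*2) Purification.* We make four further changes.

- Purify the initial memories locally, and replace each encoder by an isometry whose extra output stays in $L_k$.
- Replace each branch of Bob's instruments by a single Kraus operator, keeping the extra output in $\bar B$. Treat the decoder as one more instrument.
- Store $M_k$ in a quantum register, prepared in the uniform superposition, that controls Alice $k$'s encoders. The random variable $M_k$ is the outcome of measuring this register. Since the register is only a control, the time of that measurement does not affect the statistics.
- After use $i$, heterodyne the $K$ environment modes, obtaining $W_i$.

These changes affect neither the error probability nor the photon numbers.

Let $X_k$ consist of $L_k$ and the message register. Let the *transcript* $T$ consist of all of Bob's outcomes and all $W_i$ obtained so far. Given $T$, the joint state of the terminals is pure. There are finitely many encoding isometries and the inputs are cut off, so by induction $X_k$ is supported on a finite-dimensional space.

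### B. Entanglement Balance

Consider
$$\Phi_k=H(X_k|T)+I(M_k;T),$$
where $X_k$ is replaced by $X_kA_k$ between encoding and transmission. Initially $\Phi_k=0$, and the encoding isometries leave it unchanged.

When Bob obtains an outcome $Z$, the first term decreases by $I(X_k;Z|T)$ and the second increases by $I(M_k;Z|T)$. Since $M_k$ is obtained by measuring $X_k$, data processing shows that $\Phi_k$ does not increase.

The final transcript contains Bob's estimate of $M_k$. Let $T_i$ be the transcript before use $i$. Fano's inequality now gives
$$(1-2\gamma)nR_k-\ln2\le\sum_{i=1}^n\big[H(X_k|T_iW_i)-H(X_kA_k|T_i)+I(M_k;W_i|T_i)\big].\tag{13}$$

To bound the last term, apply (H3) and the chain rule to the $K$ environment modes. If their mean photon numbers at time $i$ are $x_1,\dots,x_K$, then
$$I(M_k;W_i|T_i)\le h(W_i)-h(W_i|M_kT_i)\le\sum_{l=1}^K\ln(1+x_l)\le\sum_{l=1}^Kx_l .$$
The environment receives no more photons than were sent, so
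$$\frac1n\sum_{i=1}^nI(M_k;W_i|T_i)\le\sum_j(N_j+\gamma).\tag{14}$$

### C. One Channel Use

**Lemma 6.** Suppose that the state of $X_1\cdots X_KA_1\cdots A_K\bar B$ is pure given a classical variable $T$, and that the $X_k$ are finite-dimensional. Suppose that the inputs contain at most $D_0$ photons and have mean photon numbers at most $N_1,\dots,N_K$. Let $W$ be the outcome of heterodyning the environment. Then, for every $\varepsilon\in(0,1)$, there is a nonnegative matrix $p$ satisfying (4) such that, for all $k$,
$$H(X_k|TW)-H(X_kA_k|T)\le F_k(p)+g(\varepsilon N_k)+\kappa N_k .$$

*Proof.* We send the light through the channel in thin slices and apply Lemma 5 to each.

*1) Slicing.* Use the same passive network, with vacuum ancillas, to split each of $\hat a_0,\dots,\hat a_K$ into a *reserve* $\hat r_j$ and $m$ *slices*. The reserve receives a fraction $\varepsilon$ of the energy, and each slice a fraction $\delta=(1-\varepsilon)/m$. The ancillas' annihilation operators vanish on the state, so (7) holds for every slice.

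For $l=1,\dots,m$, let $W^{(l)}$ be the outcome of heterodyning the modes $\hat s(\mathbf u_1),\dots,\hat s(\mathbf u_K)$ of slice $l$. Put $T^{(l)}=(T,W^{(1)},\dots,W^{(l)})$ and $T^{(0)}=T$. Let $Y_k^{(l)}$ consist of $X_k$ and the slices $l+1,\dots,m$ of $A_k$.

By (H2), $(W^{(1)},\dots,W^{(m)})$ can be generated from $W$ and independent noise. Hence,
$$H(X_k|TW)\le H(Y_k^{(m)}|T^{(m)}).$$
The system $Y_k^{(0)}$ together with the reserve $\hat r_k$ is an isometric image of $X_kA_k$. The Araki–Lieb inequality therefore gives
$$H(Y_k^{(0)}|T)\le H(X_kA_k|T)+g(\varepsilon N_k).$$
Combining the two bounds,
$$H(X_k|TW)-H(X_kA_k|T)\le g(\varepsilon N_k)+\sum_{l=1}^m\big[H(Y_k^{(l)}|T^{(l)})-H(Y_k^{(l-1)}|T^{(l-1)})\big].\tag{15}$$

*2) One slice.* Fix $l$ and a value of $T^{(l-1)}$. The conditional state is pure by (H1). It satisfies (7) for slice $l$, since the earlier measurements acted on other modes.

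Write $Y_k=Y_k^{(l)}$, let $S_k$ be slice $l$ of $A_k$, and let $\bar Y_k$ comprise all systems other than $Y_kS_k$. Let $Z_k$ be the outcome of a hypothetical heterodyne measurement of $S_k$ alone. Purity gives $H(Y_kS_k)=H(\bar Y_k)$ and $H(Y_k|Z_k)=H(\bar Y_k|Z_k)$. Therefore,
$$H(Y_k|W^{(l)})-H(Y_kS_k)=I(Y_k;Z_k)-I(Y_k;W^{(l)})-I(\bar Y_k;Z_k).\tag{16}$$

We evaluate the three terms with Lemma 5. By part (a), the first is $\delta Q_k(\mathbf e_k)+o(\delta)$.

For the second, the trace of a quadratic form is the same in all orthonormal bases, and $Q_k(\mathbf e_0)=0$ by part (b). Thus
$$I(Y_k;W^{(l)})=\delta\sum_{i=1}^KQ_k(\mathbf u_i)+o(\delta)=\delta\Big[\sum_jQ_k(\mathbf e_j)-Q_k(\mathbf t)\Big]+o(\delta).$$

For the third, $\bar Y_k$ contains every $Y_j$ with $j\ne k$. Data processing and parts (a) and (c) give
$$I(\bar Y_k;Z_k)\ge\delta\Big[\sum_{j\ne k}Q_j(\mathbf e_k)-\kappa\bar n_k\Big]+o(\delta).$$

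Hence (16) is at most
$$\delta\Big[Q_k(\mathbf t)-\sum_{j\ne k}\big(Q_k(\mathbf e_j)+Q_j(\mathbf e_k)\big)+\kappa\bar n_k\Big]+o(\delta).\tag{17}$$

*3) Averaging.* The forms $Q_k$ depend on $l$ and on $T^{(l-1)}$. Define
$$\bar Q_k=\delta\sum_{l=1}^m\mathbb E\,Q_k,\qquad p_{kj}=\bar Q_k(\mathbf e_j).$$
The reserves are never measured, so $\mathbb E\,\bar n_j\le N_j$ at each step. Parts (b) and (c) with $\mathcal S=[1:K]$ give $\sum_kQ_k(\mathbf e_j)\le f_\varepsilon(\bar n_j)+\kappa\bar n_j$. Now (4) follows from Jensen's inequality and $m\delta\le1$.

The square root of $\bar Q_k$ is a seminorm that vanishes on $\mathbf e_0$. By the triangle inequality,
$$\bar Q_k(\mathbf t)\le\Big(\sum_j\sqrt{\eta_jp_{kj}}\Big)^2 .$$
Substituting (17) into (15) yields the claimed inequality with an extra term $m\cdot o(\delta)$. This term vanishes as $m\to\infty$, by the uniformity in Lemma 5(a). The matrices $p$ are bounded by (4), and a convergent subsequence completes the proof. ∎

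### D. Conclusion

Apply Lemma 6 with $T=(i,T_i)$, where $i$ is uniform on $[1:n]$, and with $N_j+\gamma$ in place of $N_j$. Combine the result with (13) and (14), let $\gamma\to0$, and pass to a convergent subsequence of matrices. This gives (4) and (5) for every achievable tuple. The set of tuples that satisfy them for some $p$ is closed, so Theorem 2 follows. ∎

For the converse of Theorem 1, take $\varepsilon=1/\ln(1/N)$. Then $g(\varepsilon N_k)=O(N)$, and Theorem 2 becomes
$$R_k\le F_k(p)+O(N),\qquad\sum_kp_{kj}\le\nu_jN\Big[\ln\frac1N+\ln\ln\frac1N+O(1)\Big].$$
The functions $F_k$ are continuous and homogeneous of degree one. Hence the regions $\mathcal C_{\rm fb}(N)/(N\ln(1/N))$ stay bounded as $N\to0$, and all their limit points lie in $\mathcal R^*$. ∎

## Appendix C: Achievability Proof for Theorem 1

It suffices to approach $(F_1(p),\dots,F_K(p))$ for matrices $p\in\mathcal P$ with all entries positive and all $F_k(p)>0$. Indeed, suppose that all $F_k(p)\ge0$. Mixing $p$ with a small amount of $\operatorname{diag}(\nu)$ makes all $F_k$ positive, by concavity. A much smaller admixture of a positive matrix in $\mathcal P$ then makes all entries positive.

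Fix such a $p$, and write
$$\beta_k=\Big(\sum_j\sqrt{\eta_jp_{kj}}\Big)^2,\qquad\alpha_k=\sum_{j\ne k}p_{kj},\qquad\chi_k=\sum_{j\ne k}p_{jk}.$$
Then $F_k(p)=\beta_k-\alpha_k-\chi_k$ and $\beta_k>\alpha_k>0$. Fix $0<\xi<\frac13\min\{1,F_1(p),\dots,F_K(p)\}$.

A *frame* is a block of $d$ channel uses. One photon in a frame carries a *label* $\phi\in\mathbb C^d$, namely its wave function over the $d$ time slots. The label may be entangled with other systems. A *pair* is a maximally entangled state of Schmidt rank $d$.

Suppose that a single photon with label $\phi$ has amplitude $w_j$ at input $j$ during a frame. By (1), it has amplitude $\sum_j\sqrt{\eta_j}\,w_j$ at Bob, with the same label.

### A. Relaying One Photon

Assume for now that Bob can hand quantum systems to the transmitters. To relay a photon of Alice $k$, use $J+1$ frames, numbered $0,\dots,J$. Let
$$x_{kl}=x_{k1}(\beta_k/\alpha_k)^{l-1},\qquad\sigma_k=\sum_{l=1}^Jx_{kl},$$
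where $x_{k1}>0$ is determined by
$$x_{k1}\alpha_k/\eta_k+\sigma_kp_{kk}=1 .\tag{18}$$
Since $x_{k1}/\sigma_k\to0$ as $J\to\infty$, we can fix $J$ so that $1/\sigma_k\le p_{kk}+\xi$ for all $k$.

Alice $k$ splits her photon coherently among the frames. She gives weight $x_{k1}\alpha_k/\eta_k$ to frame 0 and weight $x_{kl}p_{kk}$ to frame $l\ge1$. These weights sum to one by (18).

In frame 0 she transmits alone, and Bob stores amplitude $\sqrt{x_{k1}\alpha_k}$. Suppose that he holds amplitude $\sqrt{x_{kl}\alpha_k}$ before frame $l$. He splits it coherently into amplitudes $\sqrt{x_{kl}p_{kj}}$, for $j\ne k$, and hands part $j$ to Alice $j$. All transmitters send their parts in frame $l$, and Bob receives amplitude
$$\sum_j\sqrt{\eta_jx_{kl}p_{kj}}=\sqrt{x_{kl}\beta_k}=\sqrt{x_{k,l+1}\alpha_k}\,.$$
The induction therefore continues.

After frame $J$, Bob measures whether he holds the photon, without measuring its label. The label has then passed through a quantum erasure channel with success probability
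$$x_{kJ}\beta_k=\sigma_k(\beta_k-\alpha_k)+x_{k1}\alpha_k\ \ge\ \sigma_k(\beta_k-\alpha_k).\tag{19}$$

### B. Feedback Generation

We now replace each handover by teleportation, which needs only pairs and classical feedback.

In one *batch*, Alice $k$ relays $\Lambda_k=\lceil\Lambda/\sigma_k\rceil$ photons, where $\Lambda$ is a large integer. Every photon has its own frames, and all frames numbered $l$ precede those numbered $l+1$.

For each $k$, $l\ge1$ and $j\ne k$, Bob must hand $\Lambda_k$ parts to Alice $j$. Each part is in the space $\mathbb C|\mathrm{vac}\rangle\oplus\mathbb C^d$. Whatever the labels are, the number of occupied parts is binomial with parameters $\Lambda_k$ and $x_{kl}p_{kj}$. Bob performs the two-outcome projective test of whether this number is at most
$$\ell=\Lambda\Big(\frac{x_{kl}p_{kj}}{\sigma_k}+\frac\xi{2JK}\Big).$$
If the test fails, he replaces all the parts by vacuum. The failure probability tends to zero as $\Lambda\to\infty$.

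The accepted subspace has dimension at most $2^{\Lambda_k}d^{\ell}$. Bob teleports it to Alice $j$ using $\lceil\ell+\Lambda_k/\log_2d\rceil$ pairs. Once $d$ and $\Lambda$ exceed fixed thresholds, this is at most $\ell+\Lambda\xi/(2JK)$.

Summing over $k\ne j$ and $l$, Alice $j$ consumes at most $\Lambda(\chi_j+\xi)$ pairs per batch, and she transmits at most that many photons for the others. She also transmits $\Lambda_j\le\Lambda(p_{jj}+\xi)+1$ photons of her own. For large $\Lambda$, her total is at most $\Lambda(\nu_j+3\xi)$ photons per batch.

### C. Encoding and Decoding

In each batch, Alice $k$ uses
$$\Big\lceil\Lambda_k\,\frac{\chi_k+2\xi}{\beta_k-\alpha_k}\Big\rceil$$
of her labels to carry halves of fresh pairs, and Bob announces which of them arrive. By (19), the expected number of arrivals is at least $\Lambda(\chi_k+2\xi)$. With probability tending to one, this supplies all the pairs she needs in the next batch.

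Her other labels carry classical symbols over a memoryless $d$-ary erasure channel. The expected number of arrivals is at least $\Lambda(F_k(p)-2\xi)-1$. An erasure code therefore conveys $\lfloor\Lambda(F_k(p)-3\xi)\rfloor$ symbols per batch, with error probability tending to zero.

The pairs for the first batch are created by direct transmission, which succeeds with probability $\eta_k$ per photon. This takes $O(\Lambda)$ photons and frames, with a constant independent of $d$. Fix a number $\Omega$ of batches so large that this initial cost is at most $\xi\Lambda\Omega$ photons and $\xi\Lambda\Omega$ frames. If the pairs ever run out, Bob announces it and all transmitters stop.

For every message and feedback sequence, Alice $j$ then sends at most $\Lambda\Omega(\nu_j+4\xi)$ photons. For large $\Lambda$, the number of frames is at most $\Lambda\Omega\varphi$, where
$$\varphi=1+(J+1)\sum_k\frac1{\sigma_k}$$
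does not depend on $d$.

### D. Error Analysis and Rates

Compare the code with the ideal protocol in which Bob hands over the parts without testing them, and the corresponding pairs are discarded. In the ideal protocol all pairs are perfect, and the error probability tends to zero as $\Lambda\to\infty$.

There are at most $\Omega JK^2$ handovers, a number independent of $\Lambda$. By the gentle measurement lemma, testing and teleporting changes the ideal state at each handover by a vanishing trace distance. By contractivity and the triangle inequality, the error probability of the actual code also tends to zero.

Let $\xi'=4\xi/\min_j\nu_j$. For small $N$ and a large blocklength $n$, choose
$$d=\Big\lfloor\frac1{\varphi N}\Big\rfloor,\qquad\Lambda=\Big\lfloor\frac{nN}{\Omega(1+\xi')}\Big\rfloor .$$
The code occupies at most $\Lambda\Omega\varphi d\le n$ channel uses, and the rest are left in vacuum. Alice $j$ sends at most $n\nu_jN$ photons. Letting $n\to\infty$ shows that $\mathcal C_{\rm fb}(N)$ contains the rates
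$$R_k=\frac{F_k(p)-3\xi}{1+\xi'}\;N\ln d .$$
Finally, $\ln d/\ln(1/N)\to1$ as $N\to0$, and $\xi$ is arbitrary. Thus the distance from each point of $\mathcal R^*$ to the normalized capacity region tends to zero. Together with Appendix B and the compactness of $\mathcal R^*$, this proves Theorem 1. ∎

## Appendix D: Proofs of Corollaries 3 and 4

We keep the notation $\alpha_k,\beta_k$ for any nonnegative $p$. By (2),
$$\sum_kF_k(p)=\sum_k(\beta_k-2\alpha_k).$$

### A. Proof of Corollary 3

For the lower bound, start from $\operatorname{diag}(\nu)$ and set $p_{12}=x$ and $p_{22}=\nu_2-x$. For small $x>0$, all $F_k$ are positive and
$$\sum_kF_k(p)=s_0+2\sqrt{\eta_1\eta_2\nu_1x}-2x>s_0 .$$

For the upper bound, Cauchy–Schwarz gives $\sqrt{\beta_k}\le\sqrt{\eta_k\nu_k}+\sqrt{(\tau-\eta_k)\alpha_k}$. Maximizing over $\alpha_k\ge0$ yields
$$\beta_k-2\alpha_k\le\frac{2\eta_k\nu_k}{2-\tau+\eta_k}<\frac{2\eta_k\nu_k}{2-\tau}.$$

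Now consider the symmetric case. Work in $\mathbb R^K$, and let $\mathbf w=(\sqrt{\eta_j})_j$ and $\mathbf y_k=(\sqrt{p_{kj}})_j$. Then
$$\beta_k-2\alpha_k=\mathbf y_k^{\mathsf T}\big(\mathbf w\mathbf w^{\mathsf T}+2\mathbf e_k\mathbf e_k^{\mathsf T}-2\cdot\mathbb 1\big)\mathbf y_k .$$
The largest eigenvalue $\lambda$ of this matrix is the positive root of
$$\lambda^2+(2-\tau)\lambda=2\tau/K .$$
Since $\sum_k\|\mathbf y_k\|^2\le K$, we obtain $s_{\rm fb}\le K\lambda$.

For equality, take $\mathbf y_k$ to be the unit Perron eigenvector. Its entries are positive, and those with $j\ne k$ are equal. By symmetry, every column of $p$ sums to one and $F_k(p)=\lambda$ for all $k$. Hence $s_{\rm fb}=K\lambda$, and dividing by $s_0=\tau$ gives (6). ∎

### B. Proof of Corollary 4

*Part 1.* Without feedback the inputs are independent. After its mean field is removed, Bob's mode therefore has at most $\sum_k\eta_kN_k$ photons on average. Bob's shares $\bar B$ of the entanglement are independent of the messages, so
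$$I(M_1\cdots M_K;B^n\bar B)\le2H(B^n)\le2n\,g\Big(\sum_k\eta_kN_k\Big).$$
Fano's inequality gives the upper bound $2s_0$.

To attain it, the transmitters send single photons directly, in separate frames of length $d=\lfloor1/\sum_kN_k\rfloor$. Alice $k$ sends $N_k$ photons per channel use and applies superdense coding to the labels. Each photon arrives with probability $\eta_k$ and then carries $2\ln d$ nats. The strict inequality $2s_0>s_{\rm fb}$ follows from Corollary 3.

*Part 2.* With quantum feedback, Bob makes the handovers of Appendix C directly, after the same tests. He also distributes pairs at no cost. Every label can then carry a $d^2$-ary symbol by superdense coding. The same analysis achieves the normalized rates $2(\beta_k-\alpha_k)$, for every positive $p\in\mathcal P$ with all $\beta_k>\alpha_k$.

For $\eta_k=1/K$, the matrix $\mathbf w\mathbf w^{\mathsf T}+\mathbf e_k\mathbf e_k^{\mathsf T}-\mathbb 1$ has the eigenvector $\mathbf w+\mathbf e_k$, with eigenvalue $1/\sqrt K$. Take $\mathbf y_k$ to be its normalization. The columns of $p$ sum to one and $\beta_k-\alpha_k=1/\sqrt K$, so the normalized sum rate is $2\sqrt K$. ∎

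## References

[1] E. Levi and U. Pereg, "Classical feedback in a quantum network," arXiv:2509.16333, 2025.

[2] B. J. Yen and J. H. Shapiro, "Multiple-access bosonic communications," *Phys. Rev. A*, vol. 72, 062312, 2005.

[3] A. Winter, "The capacity of the quantum multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 47, no. 7, pp. 3059–3065, 2001.

[4] H. Shi, M.-H. Hsieh, S. Guha, Z. Zhang, and Q. Zhuang, "Entanglement-assisted capacity regions and protocol designs for quantum multiple-access channels," *npj Quantum Inf.*, vol. 7, 74, 2021.

[5] E. J. D. Anderson and B. A. Bash, "Fundamental limits of thermal-noise lossy bosonic multiple access channel," arXiv:2207.00139, 2022.

[6] U. Pereg, C. Deppe, and H. Boche, "The quantum multiple-access channel with cribbing encoders," *IEEE Trans. Inf. Theory*, vol. 68, no. 6, pp. 3965–3988, 2022.

[7] N. Gaarder and J. Wolf, "The capacity region of a multiple-access discrete memoryless channel can increase with feedback," *IEEE Trans. Inf. Theory*, vol. 21, no. 1, pp. 100–102, 1975.

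[8] T. Cover and C. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, no. 3, pp. 292–298, 1981.

[9] L. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, no. 4, pp. 623–629, 1984.

[10] J. A. Thomas, "Feedback can at most double Gaussian multiple access channel capacity," *IEEE Trans. Inf. Theory*, vol. 33, no. 5, pp. 711–716, 1987.

[11] G. Kramer, "Feedback gains for Gaussian massive multiple-access channels," arXiv:2105.03901, 2021.

[12] G. Smith and J. A. Smolin, "Extensive nonadditivity of privacy," *Phys. Rev. Lett.*, vol. 103, 120503, 2009.

[13] D. Ding, Y. Quek, P. W. Shor, and M. M. Wilde, "Entropy bound for the classical capacity of a quantum channel assisted by classical feedback," arXiv:1902.02490, 2019.

[14] A. Falco, F. A. Mele, L. Lami, and V. Giovannetti, "Energy-constrained two-way capacities of the pure-loss channel," arXiv:2610.12365, 2026.

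[15] S. Pirandola, "Energy-constrained two-way capacities of pure-loss and quantum-limited amplifier channels," arXiv:2610.06832, 2026.

[16] J. I. Cirac, P. Zoller, H. J. Kimble, and H. Mabuchi, "Quantum state transfer and entanglement distribution among distant nodes in a quantum network," *Phys. Rev. Lett.*, vol. 78, pp. 3221–3224, 1997.

[17] H.-K. Lau and A. A. Clerk, "High-fidelity bosonic quantum state transfer using imperfect transducers and interference," *npj Quantum Inf.*, vol. 5, 31, 2019.

[18] S. Karumanchi, S. Mancini, A. Winter, and D. Yang, "Classical capacities of quantum channels with environment assistance," *Probl. Inf. Transm.*, vol. 52, pp. 214–238, 2016.

[19] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 44–53, 1989.

[20] C. H. Bennett, A. W. Harrow, D. W. Leung, and J. A. Smolin, "On the capacities of bipartite Hamiltonians and unitary gates," *IEEE Trans. Inf. Theory*, vol. 49, no. 8, pp. 1895–1911, 2003.

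[21] H. Kosaki, "Relative entropy of states: A variational expression," *J. Operator Theory*, vol. 16, pp. 335–348, 1986.

[22] L. Gao and C. Rouzé, "Complete entropic inequalities for quantum Markov chains," *Arch. Ration. Mech. Anal.*, vol. 245, pp. 183–238, 2022.

[23] E. H. Lieb, "Proof of an entropy conjecture of Wehrl," *Commun. Math. Phys.*, vol. 62, pp. 35–41, 1978.

[24] M. M. Wilde, *Quantum Information Theory*, 2nd ed. Cambridge University Press, 2017.
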